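\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Loss}{\mathcal{L}_n}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gs}{\mathsf{n}}
\newcommand{\msg}{\mathfrak{m}}

\title{\textbf{\textsc{Universally Efficient Estimation of Spot Volatility}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

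\begin{document}
\maketitle

\begin{abstract}
The bandwidth and the kernel of a spot volatility estimator can be optimized once the local covariance structure of the volatility is specified. This leaves open how accurate an arbitrary estimator can be, and whether that accuracy can be reached when the model is unknown. We answer both questions for volatility processes whose small increments follow a self-similar process with stationary and ergodic increments. The index $H\in(0,1)$ of this tangent process, its law, and its dependence on the Brownian motion of the price are all unknown. It need not be Gaussian or have finite variance. We identify a random constant $\Risk$ such that no estimator based on $n$ returns has integrated squared error below $(\Risk-o_P(1))\,n^{-2H/(2H+1)}$. We then construct a single estimator that attains this bound in all of these models. To first order, it is therefore at least as accurate as the conditional expectation of the volatility computed under the true model. The result covers Brownian, rough, long-memory, Hermite and stable-driven volatilities, and it allows leverage. The estimator selects a nonlinear local rule by withholding prices, and we prove an oracle inequality for this form of cross-validation. Finally, for tangent processes with finite variance, we show that the best kernel constant equals the bound if and only if the tangent process is a fractional Brownian motion independent of the Brownian motion of the price.
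\end{abstract}

\section{Introduction}

The volatility of an asset cannot be observed, and there is little agreement about its dynamics. It has been modeled as a diffusion, as a long-memory process, as a rough process \cite{GJR} and as a pure-jump process \cite{TT}. High-frequency prices allow one to estimate its path without choosing among these models. It is natural to ask how much accuracy is lost by not making the choice.

The standard method is a kernel average of squared returns; see Foster and Nelson \cite{FN}, Fan and Wang \cite{FW} and Kristensen \cite{Kr}. Our starting point is the work of Figueroa-L\'opez and Li \cite{FL}. They assume that there is no leverage and that the covariance of small volatility increments is homogeneous of some order $\gamma$. From this they obtain the leading terms of the mean squared error and the optimal bandwidth. They prove that the exponential kernel is the best kernel for Brownian volatility, and they compute optimal kernels numerically in the fractional case. The semimartingale part of this theory has been extended to leverage, jumps and microstructure noise in \cite{FWu,BFZ}. Earlier, Nelson and Foster \cite{NF} and Nelson \cite{Ne} had optimized ARCH filters and smoothers for a given diffusion model, and had shown that signed returns are useful under leverage. Adaptive rates of convergence are studied in \cite{HMS}, and optimal rates for the roughness index in \cite{CHLRS}.

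The exact constants in these works compare the members of a prescribed class of estimators, for a prescribed type of volatility. We have two objectives that go further. The first is a lower bound, with the exact constant, for \emph{all} estimators, including those built from the true law of price and volatility. The second is one estimator that meets the bound whatever that law is. Covariances do not suffice for either purpose. A Rosenblatt process and a fractional Brownian motion (fBM) have the same covariance and hence the same optimal kernel, yet we shall see that the former can be estimated strictly better.

We therefore impose the local scaling of \cite{FL} on the increments themselves. The variance process $V=\sigma^2$ is assumed to satisfy
\[
V_{t+\Delta}-V_t=g_t\cdot(Z_{t+\Delta}-Z_t)+o_P(\Delta^H),
\]
where $Z$ is an unknown $H$-self-similar process with stationary and ergodic increments, which may depend on the Brownian motion $B$ of the price. Our main result, Theorem \ref{thm:main}, states that the smallest possible integrated squared error is asymptotically
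\[
n^{-\frac{2H}{2H+1}}\int_0^1(2V_t^2)^{\frac{2H}{2H+1}}\,\kappa(g_t)\,dt,
\]
where $\kappa(a)$ is $2/(2H+1)$ times the rate at which an observation of $a\cdot Z$ in white noise carries information, given $B$. It also states that this error is attained by an estimator that uses no knowledge of $H$, $Z$ or $g$. In this sense, knowing the model has no first-order value for estimating the volatility path.

Leverage is the main obstacle to both statements. The likelihood is not explicit, and the data used to fit an estimator are not conditionally independent of the data used to validate it. We deal with both difficulties by one device. Given the noise that is independent of $B$, a coarse record of the prices and a short message, the volatility can be reconstructed with negligible error. This leads to a conditionally Gaussian model from which exponential inequalities can be transferred to the true one.

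Several of the ideas come from elsewhere. Learning a Bayes rule from the data is the program of empirical Bayes \cite{Ro,Zh}. The closest results of this kind concern universal denoising of a fixed stationary sequence observed through a known memoryless channel \cite{WOSVW,SW}. Here the path is nonstationary, the relevant scale is unknown, and the signal depends on the noise. Validating a denoiser on withheld coordinates is also the principle of \cite{BR}. We use the relation between information and mean squared error of \cite{GSV}, two-part codes as in \cite{BC}, the dual formula of rate-distortion theory \cite{Be}, the freezing argument of \cite{FP}, and level-dependent thresholds as in \cite{DJ}. Our construction of $\kappa$ by subadditivity and scaling parallels the coding theory of fBM in \cite{DS}.

The result has limits. The convergence holds in probability for each fixed model, and we claim no uniformity over models. Prices are continuous and observed without noise. The estimator searches a large dictionary and serves to show what is attainable; we have not studied it in finite samples.

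The paper proceeds as follows. Section \ref{sec:setup} contains the estimator, the assumptions, examples and preliminary lemmas. Section \ref{sec:bound} states the main theorem and proves the lower bound. Section \ref{sec:select} proves that the bound is attained. Section \ref{sec:kernel} compares it with the performance of kernel estimators. Technical proofs are in the appendices.

\section{Estimators and Assumptions}\label{sec:setup}

We first define the estimator. We then state the assumptions, verify them for common models, and collect the lemmas that are needed later.

\subsection{Framework and Estimators}\label{sec:est}

Let $B$ be a Brownian motion on a complete filtered probability space $(\Omega,\F,(\F_t)_{t\ge0},\PP)$. The log price follows
\begin{equation}\label{eq:model}
dX_t=\mu_t\,dt+\sigma_t\,dB_t,\qquad X_0=0,\qquad t\in[0,1],
\end{equation}
with $\sigma>0$, and we put $V=\sigma^2$. The price is recorded at the times $i/n\le 1$. It is convenient not to require $n$ to be an integer. Let $z=(z_i)_{1\le i\le n}$, where $z_i=\sqrt n\,(X_{i/n}-X_{(i-1)/n})$. An \emph{estimator} is any Borel function of $z$ with values in $L^2[0,1]$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product. Our estimator is built in four steps.

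\subsubsection*{Step 1. Withholding prices}
Fix an integer $q\ge16$ with $2q\le n$. Split the returns into consecutive groups of $q$. The complete groups cover an interval $[0,T_n)$. In each complete group we withhold the first interior price, and we call all other prices the \emph{training data}. On the interval $[lq/n,(l+1)q/n)$ of a complete group, set
\begin{equation}\label{eq:proxies}
Y^{\rm tr}=\frac1{q-1}\Big(\frac{(z_{lq+1}+z_{lq+2})^2}{2}+\sum_{i=3}^q z_{lq+i}^2\Big),\qquad
Y^{\rm val}=\frac{(z_{lq+1}-z_{lq+2})^2}{2}.
\end{equation}
Both functions are zero on $[T_n,1]$, and $Y^{\rm tr}$ depends only on the training data. Let $\hat C$ be one plus the largest average of $Y^{\rm tr}$ over the $\lceil\log n\rceil$ equal subintervals of $[0,1]$. For $t\in\R$, let $t^+$ be the first multiple of $q/n$ that is at least $t$, truncated to $[0,T_n]$.

\subsubsection*{Step 2. Candidates}
A \emph{rule} is a bounded Lipschitz map $\psi:[0,1]\times\R^{D-1}\times\R^{2u^2}\to\R^{D-1}$, where $D\ge2$ and $u$ are powers of two. Fix once and for all a sequence of rules $\psi_1,\psi_2,\dots$ such that, for every $(D,u)$, each compactly supported continuous map is a uniform limit of members of the sequence. Piecewise linear maps with rational coefficients will do.

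Given a rule $\psi$ and an integer $J$, divide $[0,1)$ into the blocks $[b/J,(b+1)/J)$. The Haar basis of a block consists of its normalized indicator and of $2^i$ wavelets of generation $i$, for each $i\ge0$. Modify the coefficients of $\sqrt n\,Y^{\rm tr}$ in this basis as follows.
\begin{enumerate}[(i)]
\item Keep the coefficient of the indicator.
\item Replace the vector $y_b\in\R^{D-1}$ of coefficients of generations $i<\log_2D$ by $y_b+\psi(b/J,y_b,\mathbf r_b)$. Here $\mathbf r_b$ lists the increments of $t\mapsto\sqrt{Ju}\,X_{t^+}$ over the $2u^2$ equal subintervals of $[(b-u)/J,(b+u)/J]$.
\item Replace a coefficient $y$ of generation $i\ge\log_2D$ by $\mathrm{sgn}(y)(|y|-i^2)_+$ if $2^iJ\le n$, and by zero otherwise.
\end{enumerate}
Invert the Haar transform, divide by $\sqrt n$, and truncate to $[0,\hat C]$. The functions obtained with $J\le n$ and $\psi\in\{\psi_k:k\le n\}$ are the \emph{candidates}. They depend only on the training data.

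\subsubsection*{Step 3. Selection}
Let $\hat V^{(q)}$ be the first candidate $f$ that minimizes $\|f-Y^{\rm val}\|$.

\subsubsection*{Step 4. Removing the parameter $q$}
Let $\check V$ be the estimator $\hat V^{(16)}$ computed from every second price, that is, with $n/2$ in place of $n$. Put $\hat r_n=\|\check V-\hat V^{(16)}\|$, and let $\mathrm{proj}(f;\rho)$ be the projection of $f$ on the centered $L^2$ ball of radius $\rho$. For $n\ge64$, our estimator is
\begin{equation}\label{eq:final}
\hat V=\hat V^{(16)}+\sum_{q\in\{16,32,64,\dots\},\ 4q\le n}\mathrm{proj}\big(\hat V^{(2q)}-\hat V^{(q)};\ 4\hat r_n/\sqrt q\big).
\end{equation}
This last step is in the spirit of Lepski's method \cite{Le}.

\subsection{Assumptions on the Volatility Process}

Let $H\in(0,1)$ and $p\in(1,2]$ satisfy $p(H+\frac12)>1$. This holds for every $H$ when $p=2$, and for every $p$ when $H\ge\frac12$. The first assumption describes the tangent process.

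\begin{assumption}\label{ass:tangent}
There is a process $S=(Z,L,B)$, indexed by $\R$, with values in $\R^d\times\R^{d'}\times\R$ and $S_0=0$, such that:
\begin{enumerate}[(1)]
\item $B$ is a two-sided extension of the Brownian motion in \eqref{eq:model}, and $L$ is independent of $B$. The process $L$ and $(B_t)_{t\le0}$ are $\F_0$-measurable.
\item $Z$ is a function of $(L,B)$. For $t\ge0$, $Z_t$ is a function of $L$ and $(B_s)_{s\le t}$. Moreover, $\E|Z_1|^p<\infty$.
\item $S$ has stationary increments, and the shift $S\mapsto S_{1+\cdot}-S_1$ is ergodic.
\item For some diagonal matrix $\mathsf H$ with positive diagonal and all $c>0$, the processes $(S_{ct})_t$ and $(c^HZ_t,c^{\mathsf H}L_t,c^{1/2}B_t)_t$ have the same law.
\end{enumerate}
\end{assumption}

By (3) and (4), $S$ is continuous in probability, so we may take a measurable version, and the shift by any positive amount is ergodic. The requirement that $L$ be $\F_0$-measurable is a convention. If $(B,L)$ is a L\'evy process in a given filtration and its two parts are independent, then $B$ remains a Brownian motion after $L$ is added to $\F_0$.

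\begin{assumption}\label{ass:bounded}
The drift $\mu$ is progressively measurable. The process $V$ and an $\R^d$-valued process $g$ are adapted and c\`adl\`ag. For some constant $C_*$, we have $|\mu|+|g|+V+1/V\le C_*$.
\end{assumption}

\begin{assumption}\label{ass:scaling}
For some $C$ and all $s,t\in[0,1]$, $\E|V_t-V_s|^p\le C|t-s|^{pH}$. As the integer $N$ tends to infinity,
\begin{equation}\label{eq:tangent}
\frac1N\sum_{k=0}^{N-1}N^H\,\E\big|V_{(k+1)/N}-V_{k/N}-g_{k/N}\cdot(Z_{(k+1)/N}-Z_{k/N})\big|\longrightarrow0 .
\end{equation}
\end{assumption}

\begin{remark}
Condition \eqref{eq:tangent} is a pathwise counterpart of the covariance condition in \cite{FL}, with $\gamma=2H$. Self-similarity and stationary increments are natural requirements, because tangent processes generally have both \cite{Fa}. Some condition on the randomness of $V$ at small scales is unavoidable: a deterministic rough path is estimated without error by anyone who knows the model.
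\end{remark}

\begin{remark}\label{rem:local}
Our results assert convergence in probability of functions of $(X,V,g)$. They therefore hold for any model on an event where its $(X,V,g)$ coincides with that of a model satisfying Assumptions \ref{ass:tangent}--\ref{ass:scaling}. If such events can be chosen with probability arbitrarily close to one, for the same $S$, we say that the assumptions hold \emph{locally}. The results then hold without change.
\end{remark}

\subsection{Common Volatility Processes}

The following proposition is proved in Appendix \ref{app:B}.

\begin{proposition}\label{prop:examples}
Let $\mu$ be locally bounded and $V_t=f(t,Y^0_t+Y^1_t)$, where $f$ is positive and $C^1$, and $Y^0$ is adapted and H\"older continuous of some order greater than $H$. Assumptions \ref{ass:tangent}--\ref{ass:scaling} hold locally, with $g_t=\partial_yf(t,Y^0_t+Y^1_t)\,\mathsf g_t$, in each of the following cases.
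\begin{enumerate}[(a)]
\item $Y^1=Z$ is any real c\`adl\`ag process as in Assumption \ref{ass:tangent}, and $\mathsf g=1$.
\item $Y^1_t=\int_0^t(t-s)^{H-1/2}\,\mathsf g_s\cdot dW_s$, where $W=(B,L)$ is a Brownian motion. Here
\[
Z_t=\int_\R\big[(t-s)_+^{H-1/2}-(-s)_+^{H-1/2}\big]dW_s,
\]
which is read as $W_t$ when $H=\frac12$.
\item $Y^1_t=\int_0^t\mathsf g_{s-}\,dL_s$, where $Z=L$ is a strictly $\alpha$-stable L\'evy process, $1<\alpha<2$ and $H=1/\alpha$.
\end{enumerate}
In (b) and (c), $\mathsf g$ is c\`adl\`ag and adapted to a filtration in which $(B,L)$ is a L\'evy process.
\end{proposition}

Case (a) includes smooth functions of fBM and of fractional Ornstein--Uhlenbeck processes. It also includes Hermite processes of any order, whose driving Brownian motion may be correlated with $B$, and linear fractional stable motions with $1/\alpha<H<1$. On taking $L=Z$, it includes every c\`adl\`ag $H$-self-similar process that has stationary ergodic increments and a finite $p$th moment and is independent of $B$. Case (b) includes It\^o and Volterra volatilities with stochastic leverage. By Remark \ref{rem:local}, it covers the Heston and rough Heston models on the event that $V$ stays positive.

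\subsection{The Tangent Experiment and Preliminary Results}\label{sec:prelim}

From now on Assumptions \ref{ass:tangent}--\ref{ass:scaling} are in force, and
\[
\nu=\frac1{1+2H}.
\]
The letter $C$ denotes constants that depend only on the model and on $q$. The four lemmas of this subsection are proved in Appendix \ref{app:A}.

\subsubsection*{Short descriptions of rough paths}
For a function $U$, let $U^{(j)}_t=U_{\lfloor2^jt\rfloor2^{-j}}$. Then $U^{(j)}-U^{(j-1)}=\sum_{k\ \rm odd}x_{jk}(U)\,e_{jk}$, where
\begin{equation}\label{eq:causal}
x_{jk}(U)=2^{-j/2}\big(U_{k2^{-j}}-U_{(k-1)2^{-j}}\big),\qquad e_{jk}=2^{j/2}\,1_{[k2^{-j},(k+1)2^{-j})}.
\end{equation}
This expansion is causal: $x_{jk}(U)$ is known when the support of $e_{jk}$ begins.

More generally, an \emph{array of length $T$} consists of real random variables $x_{jk}$ and deterministic $e_{jk}\in L^2[0,T]$, such that each level $j\in\mathbb Z$ has at most $2^jT$ indices $k$ and the $e_{jk}$ of one level are orthonormal. Let $[x]$ denote $x$ rounded toward zero.

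\begin{lemma}\label{lem:code}
Let $C_0>0$ and $0<\varepsilon\le\frac14$. There exist $\eta_0\in(0,\varepsilon]$, an integer $A\ge1$, a number $\varepsilon_1>0$ and, for each index set, a probability $\pi$ on the finitely supported integer arrays, with the following property. Suppose that an array of length $T$ satisfies
\begin{equation}\label{eq:array}
(\E|x_{jk}|^p)^{1/p}\le C_02^{-j(H+1/2)}\quad\text{for }|j|>A,\qquad \sum_{|j|\le A}\sum_k\E|x_{jk}|\le\varepsilon_1T.
\end{equation}
For $\eta\in[\eta_0,2\eta_0]$, put $w_{jk}=[x_{jk}/\eta]$ and $\D_j=\sum_k(x_{jk}-\eta w_{jk})e_{jk}$. Then
\begin{equation}\label{eq:code}
\E\log\frac1{\pi(w)}+\Big(\sum_j\big(\E\|\D_j\|^2\big)^{1/2}\Big)^2\le\varepsilon T .
\end{equation}
Moreover, $\E\|\D_j\|^2\le C'2^{-c'|j|}T$ for $|j|>A$, where $c',C'>0$ depend only on $C_0$, $p$ and $H$.
\end{lemma}

We call a random element $\theta$ of $L^2[0,T]$ \emph{$\varepsilon$-small} if $\mathrm{Ent}(w)+\E\|\theta-f(w)\|^2\le\varepsilon T$ for some discrete random variable $w$ and some function $f$. Here $\mathrm{Ent}$ is Shannon entropy. Under \eqref{eq:array}, the sum $\sum x_{jk}e_{jk}$ is $\varepsilon$-small.

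\subsubsection*{The efficiency constant}
For a random element $\theta$ of a separable Hilbert space, let
\[
\I(\theta)=I(\theta;\,\theta+\text{noise}\mid B)
\]
be the conditional mutual information, where the noise is standard Gaussian white noise independent of everything else. For $a\in\R^d$ define
\begin{equation}\label{eq:kappa}
I_M(a)=\I\big(a\cdot Z|_{[0,M]}\big),\qquad \iota(a)=\lim_{M\to\infty}\frac{I_M(a)}M,\qquad \kappa(a)=2\nu\,\iota(a).
\end{equation}

\begin{lemma}\label{lem:info}
The paths of $Z$ are in $L^2[0,M]$ almost surely, and the following hold. In (b) and (c), $M$ is a power of two, and $a$ and $s>0$ range over bounded sets.
\begin{enumerate}[(a)]
\item The limit $\iota$ exists, is finite and continuous, and satisfies $\iota(\sqrt s\,a)=s^\nu\iota(a)$.
\item If $\theta-a\cdot Z$ is $\varepsilon$-small on $[0,M]$, with $\varepsilon\le\frac14$, then
\[
\big|M^{-1}\I(\sqrt s\,\theta)-s^\nu\iota(a)\big|\le C\sqrt\varepsilon+o_M(1).
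\]
The term $o_M(1)$ is bounded, does not depend on $\theta$, and tends to zero as $M\to\infty$ for fixed $a,s,\varepsilon$.
\item Let $\Pi$ be the projection of $L^2[0,M]$ on the mean-zero step functions of mesh $2^{-r}$. Let $\mathrm{mmse}_{M,r}(a,s)$ be the minimal mean squared error for estimating $\Pi(a\cdot Z)$ from $B$ and $\sqrt s\,\Pi(a\cdot Z)+\text{noise}$. For fixed $s$, the ratio $\mathrm{mmse}_{M,r}(a,s)/M$ is bounded, and
\[
\limsup_{M,r\to\infty}M^{-1}\mathrm{mmse}_{M,r}(a,s)\le s^{\nu-1}\kappa(a).
\]
\end{enumerate}
\end{lemma}

\subsubsection*{Freezing the volatility}
Fix $q$. Choose integers $N=N_n\sim n^\nu$ that are eventually divisible by every fixed power of two. Let $t_{(i)}$ be the starting time of the group of return $i$, whether or not that group is complete. Put $V_{(i)}=V_{t_{(i)}}$, $G_i=\sqrt n\,(B_{i/n}-B_{(i-1)/n})$ and $p_*=\min(pH,1)$. The condition on $p$ gives $p_*>1-\nu$. By the Burkholder--Davis--Gundy inequality and boundedness, $\E|z_i-V_{(i)}^{1/2}G_i|^u\le C_un^{-p_*}$ for every $u\ge2$. H\"older's inequality, with $u$ close to $2$, then gives
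\begin{equation}\label{eq:freeze}
\E\big|z_iz_{i'}-V_{(i)}G_iG_{i'}\big|^2=o(N/n),
\end{equation}
uniformly over $i,i'$ in the same group. Let $\gs(x;v)$ be the $N(0,v)$ density and $\gs_V(z)=\prod_i\gs(z_i;V_{(i)})$. The next lemma says that no density fits the data appreciably better than $\gs_V$.

\begin{lemma}\label{lem:lik}
Let $f_n\ge0$ be an $\F_0$-measurable random function with $\E\int f_n(x)\,dx\le1$. Then
$\log f_n(z)\le\log\gs_V(z)+o_P(N)$.
\end{lemma}

\subsubsection*{Blocks and cells}
The rescaled process $S^N_u=(N^HZ_{u/N},N^{\mathsf H}L_{u/N},N^{1/2}B_{u/N})$ has the law of $S$. Fix a power of two $M$ and an integer $r\ge1$. Divide $[0,1)$ into \emph{blocks} starting at $t_b=bM/N$, and into \emph{cells} starting at $\tau_c=c2^{-r}/N$. A block has $D=M2^r$ cells. We identify $\R^D$ isometrically with the step functions of mesh $2^{-r}$ on $[0,M]$. Put $S^{(b)}=S^N_{bM+\cdot}-S^N_{bM}$.

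For each $u\in[0,M]$,
\begin{equation}\label{eq:T}
\frac MN\sum_b\E\big|N^H(V_{t_b+u/N}-V_{t_b})-g_{t_b}\cdot Z^{(b)}_u\big|\longrightarrow0 .
\end{equation}
For dyadic $u$, this follows by summing \eqref{eq:tangent} on a finer grid; $g$ can be frozen on each block by H\"older's inequality, since it is bounded and c\`adl\`ag. The moment bounds extend \eqref{eq:T} to all $u$ and show that it may be integrated over $u$. As $p>1$, it also holds for $\log V$, with $g/V$ in place of $g$.

A group and its returns are assigned to the cell that contains the starting time of the group. Cell $c$ then has $n_c=\bar n+O(1)$ returns, where $\bar n=n2^{-r}/N\to\infty$. Let $\chi_l$ be the value of $Y^{\rm tr}$ on the complete group $l$ when the $z_i$ are replaced by the $G_i$. Define
\[
\zeta_c=\frac1{\sqrt{2\bar n}}\sum_{i\in c}(G_i^2-1),\qquad \zeta^{\rm tr}_c=\sqrt{\frac{q(q-1)}{2\bar n}}\sum_{l\in c}(\chi_l-1).
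\]
Let $\zeta_b,\zeta_b^{\rm tr}\in\R^D$ collect these variables over block $b$. We use the same convention for other variables indexed by cells.

\begin{lemma}\label{lem:lln}
Let $\Gamma$ be a measurable function of $S$ with values in a Euclidean space. In probability, for the weak topology,
\[
\frac MN\sum_b\delta_{(t_b,V_{t_b},g_{t_b},\Gamma(S^{(b)}),\zeta_b)}\longrightarrow\Big(\int_0^1\delta_{(t,V_t,g_t)}\,dt\Big)\otimes\mathrm{Law}(\Gamma(S))\otimes N(0,\mathrm{Id}_D).
\]
The same holds with $\zeta^{\rm tr}_b$ in place of $\zeta_b$.
\end{lemma}

We write $\E'$ for integration over the last two factors, with $(t,V_t,g_t)$ held fixed. We also write $U_b\approx U_b'$ if $\frac MN\sum_b\min(1,|U_b-U_b'|)\to0$ in probability. Such a replacement does not change the limit of an empirical measure.

\section{The Efficiency Bound}\label{sec:bound}

The following is our main result. Put $\Loss(f)=n^{1-\nu}\|f-V\|^2$, and note that $1-\nu=2H/(2H+1)$.

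\begin{theorem}\label{thm:main}
Suppose that the model \eqref{eq:model} satisfies Assumptions \ref{ass:tangent}--\ref{ass:scaling}, at least locally, and let
\begin{equation}\label{eq:R}
\Risk=\int_0^1(2V_t^2)^{1-\nu}\,\kappa(g_t)\,dt .
\end{equation}
\begin{enumerate}[(a)]
\item Every sequence of estimators $\tilde V$ satisfies $\Loss(\tilde V)\ge\Risk-o_P(1)$. The estimators may depend on the true model in any way. The same bound holds for the minimum of $\Loss$ over any family of $\exp(o(n^\nu))$ estimators.
\item The estimator \eqref{eq:final} satisfies $\Loss(\hat V)\to\Risk$ in probability.
\end{enumerate}
\end{theorem}

\begin{corollary}
On the event $\{\Risk>0\}$, every sequence of estimators $\tilde V$ satisfies
\[
\int_0^1(\hat V_t-V_t)^2dt\le(1+o_P(1))\int_0^1(\tilde V_t-V_t)^2dt .
\]
In particular, this holds for $\tilde V_t=\E[V_t\mid z]$ whenever $\E\|V\|^2<\infty$.
\end{corollary}

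Proposition \ref{prop:positive} below gives a criterion for $\Risk>0$. In this section we prove part (a). Part (b) is proved in Section \ref{sec:select}. Both proofs rely on the next construction.

\subsection{A Conditionally Gaussian Approximation}\label{sec:approx}

Put
\[
a_t=\frac{g_t}{\sqrt2\,V_t},\qquad \Upsilon_u=\sqrt{\frac n{2N}}\,\log V_{u/N},\quad 0\le u\le N .
\]
By Lemma \ref{lem:info}(a), $\Risk=\int_0^12V_t^2\kappa(a_t)\,dt$. Since $n\sim N^{1+2H}$, there is a $C_0$ such that $x_{jk}(\Upsilon)$ and $a\cdot x_{jk}(Z)$, for $|a|\le C_*^2$, satisfy the moment bound in \eqref{eq:array} at all levels.

Fix a small $\varepsilon>0$, and take $\eta_0,A,\varepsilon_1$ from Lemma \ref{lem:code}. We choose, in this order, a predictor, a number $\eta\in[\eta_0,2\eta_0]$ and a large block length $M\ge2^{A+1}$. Then we let $n\to\infty$. The symbol $O_*(\varepsilon)$ denotes a random variable whose absolute value is at most $U_n+o_P(1)$, where $U_n\ge0$ and $\limsup_n\E U_n\le C\varepsilon$ for all large $M$. The constant $C$ does not depend on $\varepsilon$ or on the later choices.

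\subsubsection*{Step 1. A predictor for the levels $|j|\le A$}
Divide the rescaled time axis into \emph{segments} of length $2^{A+1}$. Consider the finitely many $(j,k)$ with $|j|\le A$ and $0<k2^{-j}<2^{A+1}$. Each $x_{jk}(Z)$ is an integrable function of $L$ and of the increments of $B$ before $k2^{-j}$. Hence there are an integer $r\ge A$, a finite-valued function $\xi_0$ of $L$, and bounded functions $\Phi_{jk}(\xi_0,\beta)$ such that
\begin{equation}\label{eq:Phi}
C_*^2\sum_{j,k}\E\big|x_{jk}(Z)-\Phi_{jk}(\xi_0,\beta)\big|\le\varepsilon_12^A .
\end{equation}
Here $\beta_c=2^{r/2}(B_{(c+1)2^{-r}}-B_{c2^{-r}})$, and $\Phi_{jk}(\xi_0,\cdot)$ is a Lipschitz function of finitely many $\beta_c$ with $(c+1)2^{-r}\le k2^{-j}$. Shifting by whole segments defines a stationary sequence $(\xi_\ell)$, and functions $\Phi_{jk}(\xi_\ell,\beta)$ in each segment $\ell$. Put $\Phi_{jk}=0$ for $|j|>A$.

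We apply this construction to $S^N$. Let $\xi$ be the string of the $\xi_\ell$ over $[0,N)$, and $\xi^{(b)}$ its part in block $b$. The string $\xi$ is $\F_0$-measurable.

\subsubsection*{Step 2. The slowly varying coefficients}
Take a finite $\rho$-net of $[1/C_*,C_*]\times\{|a|\le C_*^2\}$. Define $(\bar v_c,\bar a_c)$ recursively. Keep the previous value if it is within $2\rho$ of $(V_{\tau_c},a_{\tau_c})$, and otherwise take the nearest point of the net. This sequence is adapted. Since $(V,a)$ is c\`adl\`ag, its number of changes is bounded in $n$, almost surely. Listing the changes gives a probability on such sequences under which ours has mass $\exp(-O_P(\log n))$. We let $\rho=\rho_n\to0$ so slowly that the mass is still $\exp(-o_P(N))$.

Let $\Sigma_c=\sum_{i\in c}z_i$ and $\hat\beta_c=\Sigma_c/\sqrt{\bar n\bar v_c}$, with $\hat\beta_c=0$ for $c<0$. For $(j,k)$ in a segment $\ell$ whose first cell is $c$, put
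\[
\hat x_{jk}=\bar a_c\cdot\Phi_{jk}(\xi_\ell,\hat\beta),\qquad \tilde x_{jk}=x_{jk}(\Upsilon)-\hat x_{jk}.
\]
We have $\max_{c\ge0}\E|\hat\beta_c-\beta_c|\to0$. Together with \eqref{eq:T} and \eqref{eq:Phi}, this shows that $(\tilde x_{jk})$ satisfies \eqref{eq:array} with $T=N$, for all large $n$.

\subsubsection*{Step 3. The message}
We use the levels $-\log_2M<j\le j_n$, where $j_n$ is the largest integer with $2^{j_n}\le n/(qN)$. Let $w_{jk}=[\tilde x_{jk}/\eta]$ and $w^0_b=[\sqrt M\,\Upsilon_{bM}/\eta]$. The \emph{message} is $\msg=(\bar v,\bar a,w^0,w)$. Define
\[
\Upsilon^\msg=\frac\eta{\sqrt M}\sum_bw_b^0\,1_{[bM,(b+1)M)}+\eta\sum_{j,k}w_{jk}e_{jk},\qquad \Theta=\sum_{j,k}\hat x_{jk}e_{jk},\qquad \D=\Upsilon^{(j_n)}-\Upsilon^\msg-\Theta .
\]
Thus $\D$ is the sum of the rounding errors $\D_j$ of Lemma \ref{lem:code} and of the rounding error from $w^0$, whose squared norm is at most $N/M$. For large $M$ and $n$,
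\begin{equation}\label{eq:D}
\E\|\D\|^2\le C\varepsilon N,\qquad \sqrt{2N/n}\,\sup|\D|\le C\eta\le C\varepsilon .
\end{equation}
The function $\Theta$ is constant on cells. Let $\theta_c$ be $2^{-r/2}$ times its value on cell $c$. Then $|\theta_b|^2\le C_\Phi M$, where $C_\Phi$ depends on the predictor but not on $M$ or $n$. For $i$ in cell $c$, put
\[
v_i=\exp\big(\sqrt{2N/n}\;\Upsilon^\msg_{Nt_{(i)}}\big),\qquad \bar V_i=v_i\exp\big(\sqrt{2/\bar n}\;\theta_c\big),\qquad d_i=\log(V_{(i)}/\bar V_i).
\]
Let $\bar V$ be the function equal to $\bar V_i$ on the time interval of return $i$ within $[0,T_n)$, and to zero on $[T_n,1]$.

We shall use three properties. First, $v_i$ is a function of the message, and $\bar V_i$ is a function of the message, of $\xi$ and of the cell sums. Both are constant on groups. Second, $\bar V_i$ is $\F_{t_{(i)}}$-measurable, because \eqref{eq:causal} and the predictor are causal. Third, $|\log v_i|\le C_1$ for large $n$, by \eqref{eq:D}, where $C_1$ depends only on $C_*$. We consider only those values $m$ of the message for which this bound holds.

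\subsubsection*{Step 4. The Gaussian model}
For fixed values of $m$ and $\xi$, regard $\bar V_i$ as a function of the cell sums, and set
\begin{equation}\label{eq:Q}
\bar\gs_m(z\mid\xi)=\prod_i\gs(z_i;\bar V_i)\prod_c\frac{\gs(\Sigma_c;\sum_{i\in c}v_i)}{\gs(\Sigma_c;\sum_{i\in c}\bar V_i)} .
\end{equation}
This is a probability density in $z$. Under it, the cell sums are independent Gaussian variables. Given the sums, the returns are distributed as independent $N(0,\bar V_i)$ variables conditioned on those sums.

Let $P_\xi$ be the law of $\xi$. Let $P_\xi^\otimes$ be the law under which the strings $\xi^{(b)}$ are independent and have their true common distribution $\varpi_0$.

\begin{proposition}\label{prop:transfer}
For large $M$ and $n$, $\E\sum_id_i^2\le C\varepsilon N$. Also, $\frac nN\|\bar V-V\|^2=O_*(\varepsilon)$. Suppose that nonnegative functions $F_m$ satisfy
\[
\iint F_m(\mathsf x,x)\,\bar\gs_m(x\mid\mathsf x)\,dx\,P(d\mathsf x)\le1\quad\text{for all }m,
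\]
where $P$ is $P_\xi$ or $P_\xi^\otimes$. Then, in the true model,
\begin{equation}\label{eq:transfer}
N^{-1}\log F_\msg(\xi,z)\le O_*(\varepsilon).
\end{equation}
\end{proposition}

\begin{proof}
We have
\begin{equation}\label{eq:d}
d_i=\sqrt{2N/n}\;\D(Nt_{(i)})+\log(V_{(i)}/V_{t_i'}),
\end{equation}
where $t_i'$ is deterministic and $0\le t_{(i)}-t_i'\le2q/n$. Each interval of level $j_n$ contains at most two starting times of groups. The first two claims now follow from \eqref{eq:D} and $n^{1-p_*}=o(N)$.

Next, there is a probability $\bar\pi$ on messages such that $-N^{-1}\log\bar\pi(\msg)=O_*(\varepsilon)$. For $(\bar v,\bar a)$ use Step 2, and for $w$ use \eqref{eq:code}. For $w^0$, give $w^0_0$ and the successive differences independent laws with mass proportional to $(1+|k|)^{-2}$ at $k$. Since $\E|w^0_{b+1}-w^0_b|\le CM^{H+1/2}/\eta$, the expected cost is $O(\log n)+C(N/M)\log(M/\eta)$. This is at most $\varepsilon N$ for large $M$ and $n$.

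The logarithm of the second product in \eqref{eq:Q} is $O(\bar n^{-1/2})\sum_c(1+\Sigma_c^2/\bar n)=o_P(N)$. Therefore
\[
\log\frac{\gs_V(z)}{\bar\gs_\msg(z\mid\xi)}=\frac12\sum_i(e^{d_i}-1-d_i)+\frac12\sum_i(e^{d_i}-1)\Big(\frac{z_i^2}{V_{(i)}}-1\Big)+o_P(N).
\]
The $d_i$ are bounded, so the first sum is at most $C\sum d_i^2$. In the second sum we may replace $z_i^2/V_{(i)}$ by $G_i^2$ at a cost $o_P(N)$, by \eqref{eq:freeze} and the Cauchy--Schwarz inequality. Since $d_i$ is predictable, what remains is a martingale with variance $O(N)$. The left side is thus $N\,O_*(\varepsilon)$.

If $P=P_\xi$, apply Lemma \ref{lem:lik} to $f_n=\sum_m\bar\pi(m)F_m(\xi,\cdot)\bar\gs_m(\cdot\mid\xi)$, and keep only the term $m=\msg$. This gives \eqref{eq:transfer}.

If $P=P_\xi^\otimes$, apply the case just proved to $F_m\,P^\otimes_\xi/P_\xi$. It remains to bound $\log(P_\xi/P^\otimes_\xi)(\xi)$. Its negative part has mean at most one. Its mean is $(N/M)\mathrm{Ent}(\xi^{(0)})-\mathrm{Ent}(\xi)$, which is at most $\varepsilon N$ for large $M$, because the entropy per symbol of a finite-valued stationary sequence decreases to a limit.
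\end{proof}

\subsection{Proof of the Lower Bound}

We now prove Theorem \ref{thm:main}(a). Take $q=16$ and $\lambda\in(0,1]$, and use the construction above. The idea is that a very accurate estimator would predict an additional noisy observation of the volatility better than the information rate $\iota$ permits.

\subsubsection*{Step 1. An exponential inequality in the Gaussian model}
Fix $m$. Let $\theta_b(\mathsf x)$ be the value of $\theta_b$ when $\xi^{(b)}=\mathsf x$; it is a function of $(m,z)$. Put
\[
U_c=\sum_{i\in c}\frac{z_i^2}{v_i}-\frac{\Sigma_c^2}{\sum_{i\in c}v_i},\qquad y_c=\frac{U_c-n_c}{\sqrt{2\bar n}} .
\]
The density \eqref{eq:Q} depends on $\xi$ only through the factor
\[
\prod_c\exp\Big(-\frac{n_c-1}2\sqrt{2/\bar n}\;\theta_c-\frac{U_c}2e^{-\sqrt{2/\bar n}\;\theta_c}\Big).
\]
Hence, under the prior $P^\otimes_\xi$, the strings $\xi^{(b)}$ are independent given $z$. By Taylor's formula, their posterior laws satisfy
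\begin{equation}\label{eq:post}
\varpi_b(\mathsf x)\propto\varpi_0(\mathsf x)\exp\Big(\langle\theta_b(\mathsf x),y_b\rangle-\tfrac12|\theta_b(\mathsf x)|^2+O(\bar n^{-1/2})(1+|y_b|)\Big).
\end{equation}
Let $s_b=\lambda\bar v_c^2$, where $c$ is the first cell of block $b$. Let $\phi_\theta$ be the density of $N(\sqrt{s_b}\,\theta,\mathrm{Id}_D)$, and define
\[
\bar\phi=\sum_{\mathsf x}\varpi_b(\mathsf x)\phi_{\theta_b(\mathsf x)},\qquad \jmath_b(\mathsf x)=\KL\big(\phi_{\theta_b(\mathsf x)}\,\|\,\bar\phi\big).
\]
For any $\tilde\theta\in\R^D$, we have $\jmath_b(\mathsf x)-\frac{s_b}2|\tilde\theta-\theta_b(\mathsf x)|^2=\int\phi_{\theta_b(\mathsf x)}\log(\phi_{\tilde\theta}/\bar\phi)$. Jensen's inequality gives
\[
\sum_{\mathsf x}\varpi_b(\mathsf x)\exp\Big(\jmath_b(\mathsf x)-\frac{s_b}2|\tilde\theta-\theta_b(\mathsf x)|^2\Big)\le\int\bar\phi\,\frac{\phi_{\tilde\theta}}{\bar\phi}=1 .
\]
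Multiply over the blocks and apply Proposition \ref{prop:transfer}. For arbitrary functions $\tilde\theta_b$ of $(m,z)$, we obtain, in the true model,
\begin{equation}\label{eq:dual}
\frac1N\sum_b\jmath_b(\xi^{(b)})\le\frac1{2N}\sum_bs_b|\tilde\theta_b-\theta_b|^2+O_*(\varepsilon).
\end{equation}
Averaging the functions $F_m$ shows that \eqref{eq:dual} holds simultaneously for $e^{o(N)}$ choices of $(\tilde\theta_b)$.

\subsubsection*{Step 2. The right side of \eqref{eq:dual}}
Given an estimator $\tilde V$, let $\tilde\theta_c$ be the average of $\sqrt{\bar n/2}\,(\tilde V_t/v_i-1)$ over the time intervals of the returns $i\in c$. Then project $\tilde\theta_b$ on the ball of radius $\sqrt{C_\Phi M}$, which does not increase its distance from $\theta_b$.

We have $\sqrt{\bar n/2}\,(\bar V_i/v_i-1)=\theta_c+O(\bar n^{-1/2})$. Since $V$ is c\`adl\`ag, \eqref{eq:D} shows that $s_b\le(1+C\varepsilon)\lambda v_i^2$ for all returns $i$ of block $b$, except in $O_P(1)$ blocks. These blocks and the last one contribute $O_P(1)$ to the sum. In the other blocks we use Jensen's inequality in each cell, and we get
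\begin{equation}\label{eq:right}
\frac1{2N}\sum_bs_b|\tilde\theta_b-\theta_b|^2\le(1+C\varepsilon)\frac{\lambda n}{4N}\|\tilde V-\bar V\|^2+o_P(1)\le(1+C\sqrt\varepsilon)\frac\lambda4\Loss(\tilde V)+O_*(\sqrt\varepsilon).
\end{equation}
The error terms do not depend on $\tilde V$.

\subsubsection*{Step 3. The limit of the left side}
In the true model, $\sum_{i\in c}z_i^2/v_i=e^{\sqrt{2/\bar n}\,\theta_c}\sum_{i\in c}e^{d_i}z_i^2/V_{(i)}$, and
\[
e^{d_i}\frac{z_i^2}{V_{(i)}}-1=(G_i^2-1)+d_i+(e^{d_i}-1-d_i)+(e^{d_i}-1)(G_i^2-1)+e^{d_i}\Big(\frac{z_i^2}{V_{(i)}}-G_i^2\Big).
\]
Sum over a cell and divide by $\sqrt{2\bar n}$. The last three terms then tend to zero in mean, on average over the cells. For the first two of them this follows from $\E\sum d_i^2=O(N)$ and the martingale property. For the third it follows from \eqref{eq:freeze}. The second term of $U_c$ and the last term of \eqref{eq:d} are negligible in the same sense.

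Choose $A'>A$ and require $M\ge2^{A'+1}$. Split $\D=\D'+\D''$, where $\D'=\sum_{|j|\le A'}\D_j$. Let $\delta_b\in\R^D$ be the projection of $\D'$ on the cells of block $b$. As $\D'$ is a bounded step function of fixed mesh, we obtain
\begin{equation}\label{eq:y}
y_b=\theta_b+\delta_b+\zeta_b+\delta_b''+\delta_b''',\qquad \sum_b|\delta''_b|^2\le C\|\D''\|^2,\qquad \sum_b|\delta_b'''|=o_P(N).
\end{equation}

If all the weights $\varpi_b(\mathsf x)$ change by factors in $[e^{-u},e^u]$, then $\jmath_b$ changes by at most $u$. So we may drop the remainder in \eqref{eq:post}, at a total cost $o_P(N)$. After this, $\jmath_b$ is Lipschitz in $y_b$ with constant $2\sqrt{C_\Phi M}$. Removing $\delta_b''+\delta_b'''$ from \eqref{eq:y} therefore changes the left side of \eqref{eq:dual} by at most $C(C_\Phi\|\D''\|^2/N)^{1/2}+o_P(1)$. By the last assertion of Lemma \ref{lem:code}, this is $O_*(\varepsilon)$ if $A'$ is large enough.

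On $[0,M]$, define the following functions of $a$ and $S$:
\[
\theta^a=\sum_{j,k}(a\cdot\Phi_{jk})\,e_{jk},\qquad x^a_{jk}=a\cdot\big(x_{jk}(Z)-\Phi_{jk}\big).
\]
Let $\delta^a$ be the projection on the cells of $\sum_{|j|\le A'}\sum_k(x^a_{jk}-\eta[x^a_{jk}/\eta])e_{jk}$. By \eqref{eq:T} and Step 2 of Section \ref{sec:approx}, the vectors $\theta_b(\cdot)$ and the coefficients $\tilde x_{jk}$ of block $b$ with $|j|\le A'$ are equivalent, in the sense of $\approx$, to the corresponding quantities computed from $a_{t_b}$ and $S^{(b)}$. Also, $s_b\approx\lambda V_{t_b}^2$.

The function $\jmath_b$ lies in $[0,2s_bC_\Phi M]$ and is continuous in all its arguments. Rounding is continuous outside $\eta(\mathbb Z\setminus\{0\})$. We choose $\eta$ so that the laws of the $x_{jk}^{a_t}$, integrated over $t$ and $\PP$, do not charge this set; only countably many values are excluded. Lemma \ref{lem:lln} now gives
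\begin{equation}\label{eq:left}
\frac1N\sum_b\jmath_b(\xi^{(b)})=\frac1M\int_0^1\E'\jmath\;dt+O_*(\varepsilon).
\end{equation}
Here $\jmath$ is computed with $a=a_t$, $s=\lambda V_t^2$ and $y=\theta^a+\delta^a+\zeta$, where $\zeta$ is standard normal and independent of $S$.

\subsubsection*{Step 4. Identification of the constant}
Fix $a$ and $s$. Let $y'=\sqrt s\,\theta^a+\zeta'$, with a further independent standard normal vector $\zeta'$. The mixture $\bar\phi$ is determined by $(y,B)$, so $\E'\jmath\ge I(\theta^a;y'\mid y,B)$. By the chain rule, and by data processing applied to $(y+\sqrt s\,y')/\sqrt{1+s}$,
\[
\E'\jmath\ge I(\theta^a,\delta^a;y,y'\mid B)-\I(\theta^a+\delta^a)\ge\I\Big(\sqrt{1+s}\,\Big(\theta^a+\frac{\delta^a}{1+s}\Big)\Big)-\I(\theta^a+\delta^a).
\]
Now $a\cdot Z-\theta^a=\sum x^a_{jk}e_{jk}$ on $[0,M]$. By \eqref{eq:Phi} and Lemma \ref{lem:code}, this sum is $\varepsilon$-small and $\E'|\delta^a|^2\le\varepsilon M$. Hence both $\theta^a+\delta^a$ and $\theta^a+\delta^a/(1+s)$ differ from $a\cdot Z$ by a $4\varepsilon$-small term. Lemma \ref{lem:info}(b) yields
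\[
M^{-1}\E'\jmath\ge\big((1+s)^\nu-1\big)\iota(a)-C\sqrt\varepsilon-o_M(1).
\]
Combine this with \eqref{eq:dual}, \eqref{eq:right} and \eqref{eq:left}, and use dominated convergence for the term $o_M(1)$. We find
\[
(1+C\sqrt\varepsilon)\frac\lambda4\Loss(\tilde V)\ge\int_0^1\big((1+\lambda V_t^2)^\nu-1\big)\iota(a_t)\,dt-O_*(\sqrt\varepsilon).
\]
Apply Markov's inequality to the error term, let $\varepsilon\to0$, and then let $\lambda\to0$. Since $4\nu\int_0^1V_t^2\iota(a_t)\,dt=\Risk$, Theorem \ref{thm:main}(a) follows. \qed

\section{Rule Selection by Withholding Prices}\label{sec:select}

In this section we prove Theorem \ref{thm:main}(b). We show that the selection step finds the best candidate, that the best candidate is efficient up to the loss of the withheld data, and that \eqref{eq:final} removes this loss.

Let $\mathcal E$ be the function equal to $V_{lq/n}(\chi_l-1)$ on the complete group $l$, and to zero on $[T_n,1]$. By \eqref{eq:freeze},
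\begin{equation}\label{eq:Ytr}
Y^{\rm tr}=V+\mathcal E+\mathcal E',\qquad \E\|\mathcal E'\|^2=o(N/n).
\end{equation}
If $\varphi$ is deterministic and $\|\varphi\|=1$, then $\sqrt n\,\langle\mathcal E,\varphi\rangle=\sum_l\alpha_lV_{lq/n}(\chi_l-1)$ with $\sum\alpha_l^2\le q$. Successive conditioning gives
\begin{equation}\label{eq:subexp}
\E\exp\big(\sqrt n\,|\langle\mathcal E,\varphi\rangle|/C\big)\le C .
\end{equation}
Since $V$ is c\`adl\`ag, it follows that $\hat C\to1+\operatorname{ess\,sup}V$ in probability.

\subsection{An Oracle Inequality under Leverage}

The next result is not restricted to our candidates. It applies, for instance, to the joint choice of a kernel and a bandwidth from a grid.

\begin{theorem}\label{thm:oracle}
Fix $q$. Consider $\exp(o(n^\nu))$ estimators that depend only on the training data and take values in $[0,\hat C]$. If $\hat f$ minimizes $\|f-Y^{\rm val}\|$ among them, then
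\[
\Loss(\hat f)\le(1+o_P(1))\min_f\Loss(f)+o_P(1).
\]
\end{theorem}

\begin{proof}
We may truncate all the estimators at $C_*+2$. The cell sums are functions of the training data. Hence, under \eqref{eq:Q}, so is $\bar V$. Given the training data, the values of $Y^{\rm val}/\bar V$ on the complete groups are then independent $\chi^2_1$ variables. This is the reason for withholding prices and not returns.

We have $\E e^{u(\chi_1^2-1)}\le e^{2u^2}$ for $|u|\le\frac14$. So, for small $\lambda>0$, the variables
\[
\exp\big(\pm\lambda n\langle f-\bar V,Y^{\rm val}-\bar V\rangle-C\lambda^2n\|f-\bar V\|^2\big)
\]
have mean at most one under \eqref{eq:Q}. Let $F_m$ be their average over $f$ and the two signs. Proposition \ref{prop:transfer} gives, for all $f$ simultaneously,
\[
\frac nN\big|\langle f-\bar V,Y^{\rm val}-\bar V\rangle\big|\le C\lambda\frac nN\|f-\bar V\|^2+\lambda^{-1}O_*(\varepsilon).
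\]
Up to a term that does not depend on $f$, the criterion $\|f-Y^{\rm val}\|^2$ equals $\|f-\bar V\|^2-2\langle f-\bar V,Y^{\rm val}-\bar V\rangle$. Using also $\frac nN\|\bar V-V\|^2=O_*(\varepsilon)$, we obtain
\[
\Loss(\hat f)\le(1+C\lambda)\min_f\Loss(f)+\lambda^{-1}O_*(\varepsilon).
\]
Let $\varepsilon\to0$ and then $\lambda\to0$.
\end{proof}

\subsection{The Best Candidate}

\begin{proposition}\label{prop:q}
For each fixed $q$, $\ \Loss(\hat V^{(q)})\le(1-1/q)^{\nu-1}\Risk+o_P(1)$.
\end{proposition}

\begin{proof}
By Theorem \ref{thm:oracle}, it suffices to bound the loss of the best candidate. Take $J=N/M$ and a fixed rule $\psi$ with $D=M2^r$. With probability tending to one, truncation to $[0,\hat C]$ does not increase the loss. Before truncation, the loss is $(1+o(1))/N$ times the sum of the squared errors in the Haar coefficients of $\sqrt n\,V$. The map from $Y^{\rm tr}$ to the candidate is Lipschitz in $L^2$, uniformly in $n$, so we may ignore $\mathcal E'$ in \eqref{eq:Ytr}. We treat the three kinds of coefficients separately.

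\emph{Indicators.} By \eqref{eq:subexp}, their contribution has mean at most $C/M$.

\emph{Fine generations.} Generation $i=j+\log_2M$ has $N2^j$ wavelets in total. Each has a true coefficient $\vartheta$ with $\E|\vartheta|^p\le C2^{-jp(H+1/2)}$. If $\epsilon$ is its noise, the squared error of soft thresholding at $i^2$ is at most $\min(\vartheta^2,4i^4)+4\epsilon^21_{\{|\epsilon|>i^2\}}$. By \eqref{eq:subexp}, the contribution has mean at most
\[
C\sum_{j\ge r}2^j\big(i^42^{-jp(H+1/2)}+e^{-i^2/C}\big).
\]
Because $p(H+\frac12)>1$, we can choose $r=r(M)\ge M$ so that this is at most $1/M$. The generations that are set to zero contribute $O(n^{1-p_*}/N)=o(1)$ in mean.

\emph{Middle generations.} Put $s=1-1/q$ and $\varsigma_t=V_t\sqrt{2/s}$, and identify the range of $\Pi$ with $\R^{D-1}$. Let $\vartheta_b$ be the vector of true coefficients. By \eqref{eq:T}, $\vartheta_b\approx\Pi(g_{t_b}\cdot Z^{(b)})$. The difference $y_b-\vartheta_b-\varsigma_{t_b}\Pi\zeta^{\rm tr}_b$ tends to zero in mean square, and $\zeta_b^{\rm tr}$ has bounded fourth moments. Finally, $\mathbf r_b\approx\sigma_{t_b}\beta^u(S^{(b)})$, where $\beta^u$ lists the normalized increments of $B$ of mesh $M/u$ on $[-Mu,Mu]$. By Lemma \ref{lem:lln}, the contribution converges in probability to
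\[
\frac1M\int_0^1\E'\Big|\varsigma_t\Pi\zeta+\psi\big(t,\ \Pi(g_t\cdot Z)+\varsigma_t\Pi\zeta,\ \sigma_t\beta^u\big)\Big|^2dt .
\]
For each path of $(V,g)$, take the infimum over our sequence of rules. Compactly supported continuous maps are dense in $L^2$ of any finite measure, and the $\sigma$-fields of the $\beta^u$ increase to that of $B$. Since $g_t/\varsigma_t=\sqrt s\,a_t$ and $s\varsigma_t^2=2V_t^2$, the infimum is
\[
\frac1M\int_0^12V_t^2\,\mathrm{mmse}_{M,r}(a_t,s)\,dt .
\]
By Lemma \ref{lem:info}(c) and Fatou's lemma, its upper limit as $M\to\infty$ is at most $s^{\nu-1}\Risk$.

Given $\varepsilon>0$, we can therefore choose $M$, and then finitely many rules, such that the best of the corresponding candidates has loss at most $s^{\nu-1}\Risk+\varepsilon$ with probability at least $1-\varepsilon$, for all large $n$. For large $n$ these candidates belong to the dictionary.
\end{proof}

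\subsection{Attaining the Bound}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Put $\bar\nu=1-\nu\in(0,1)$. Proposition \ref{prop:q} gives
\[
\Loss(\hat V^{(q)})\le\Big(1+\frac{\bar\nu}{q-1}\Big)\Risk+o_P(1).
\]
Applied with $n/2$, it also gives $\Loss(\check V)=O_P(1)$, so that $n^{\bar\nu}\hat r_n^2=O_P(1)$. Part (a), applied with $n/2$, gives $\Loss(\check V)\ge2^{\bar\nu}\Risk-o_P(1)$.

For any estimators $f,f'$ and any fixed real $u$, part (a) applied to $(1-u)f+uf'$ states that
\begin{equation}\label{eq:par}
(1-u)\Loss(f)+u\Loss(f')-u(1-u)\,n^{\bar\nu}\|f-f'\|^2\ge\Risk-o_P(1).
\end{equation}
With $u=-1$, $f=\hat V^{(16)}$ and $f'=\check V$, we get
\[
2n^{\bar\nu}\hat r_n^2\ge\Big(2^{\bar\nu}-1-\frac{2\bar\nu}{15}\Big)\Risk-o_P(1)\ge\frac{\bar\nu}2\,\Risk-o_P(1),
\]
because $\log2-\frac2{15}>\frac12$. With $u=\frac12$, $f=\hat V^{(q)}$ and $f'=\hat V^{(2q)}$, we then get, for each fixed $q\ge16$,
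\[
n^{\bar\nu}\|\hat V^{(2q)}-\hat V^{(q)}\|^2\le\frac{4\bar\nu\Risk}q+o_P(1)\le\frac{16}q\,n^{\bar\nu}\hat r_n^2+o_P(1).
\]
So the projection in \eqref{eq:final} changes each fixed term by $o_P(n^{-\bar\nu/2})$ only. Fix a power of two $q_0\ge16$. The terms with $q<q_0$ telescope, and the others have total norm at most $14\,\hat r_n/\sqrt{q_0}$. Hence
\[
\|\hat V-\hat V^{(q_0)}\|\le14\,\hat r_n/\sqrt{q_0}+o_P(n^{-\bar\nu/2}).
\]
Letting $q_0\to\infty$ gives $\Loss(\hat V)\le\Risk+o_P(1)$. The reverse inequality is part (a).
\end{proof}

\section{Comparison with Kernel Estimators}\label{sec:kernel}

We now determine when an optimally tuned kernel reaches the constant $\kappa$, and when this constant is positive.

\subsection{Tangent Processes with Finite Variance}

Suppose that $\Lambda=\E(a\cdot Z_1)^2$ is finite and positive. Then $a\cdot Z$ is centered, with covariance $\Lambda C_\gamma$, where $\gamma=2H$ and $C_\gamma(x,y)=\frac12(|x|^\gamma+|y|^\gamma-|x-y|^\gamma)$. For a kernel $K$ and a bandwidth $h$, the leading terms of the mean squared error in \cite[Theorem 3.1]{FL}, evaluated at the local values $V_t=v$ and $g_t=a$, are
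\begin{equation}\label{eq:FL}
\frac{2v^2}{nh}\int K^2(x)\,dx+h^\gamma\Lambda\iint K(x)K(y)C_\gamma(x,y)\,dx\,dy .
\end{equation}
Put $c_H=\Gamma(2H+1)\sin(\pi H)$. By Plancherel's identity, \eqref{eq:FL} equals
\[
\frac1{2\pi}\int_\R\Big(\frac{2v^2}n|\hat K(h\omega)|^2+\frac{c_H\Lambda}{|\omega|^{1+\gamma}}|1-\hat K(h\omega)|^2\Big)d\omega .
\]
The integrand is minimized by the classical Wiener filter \cite{Wi}, namely $\hat K(\omega)=(1+|\omega|^{1+\gamma})^{-1}$ with $h=(2v^2/(nc_H\Lambda))^\nu$. For $\gamma=1$ this is the exponential kernel. The minimum is
\[
n^{\nu-1}(2v^2)^{1-\nu}\kappa_H\Lambda^\nu,\qquad \kappa_H=\frac{\nu\,c_H^\nu}{\sin(\pi\nu)} .
\]
Thus $\kappa_H\Lambda^\nu$ is the best constant offered by \eqref{eq:FL}, even when the kernel and the bandwidth are chosen separately at each time. It is to be compared with $\kappa(a)$ in \eqref{eq:R}. The value for a Gaussian signal in white noise is known; see \cite{KMC}. The next theorem shows that in every other case the efficient constant is strictly smaller.

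\begin{theorem}\label{thm:kernel}
We have $\kappa(a)\le\kappa_H\Lambda^\nu$. Equality holds if and only if $a\cdot Z/\sqrt\Lambda$ is an fBM independent of $B$.
\end{theorem}

\begin{proof}
Let $dY_t=a\cdot Z_t\,dt+dW'_t$ on $[0,M]$, where $W'$ is an independent Brownian motion. Let $P$ be the law of $(Y,B)$. Let $Q$ and $I_M^G$ be this law and the information when $a\cdot Z/\sqrt\Lambda$ is replaced by an fBM independent of $B$.

The covariance operator of fBM on $[0,1]$ has eigenvalues $\lambda_k\sim c_H(\pi k)^{-1-2H}$ \cite{Br}. Hence
\[
\frac{I_M^G}M=\frac1{2M}\sum_k\log\big(1+\Lambda M^{1+2H}\lambda_k\big)\longrightarrow\frac1{2\pi}\int_0^\infty\log\Big(1+\frac{c_H\Lambda}{\omega^{1+2H}}\Big)d\omega=\frac{(c_H\Lambda)^\nu}{2\sin(\pi\nu)} .
\]
This proves the equality in the Gaussian case.

The log-density of $Y$ given the signal, relative to its law under $Q$, is quadratic in the signal and $Y$. It therefore has the same mean in the two models. Applying this to finitely many Karhunen--Lo\`eve coordinates and passing to the limit gives
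\[
I_M^G=I_M(a)+\KL(P\,\|\,Q).
\]
This proves the inequality. It remains to show that $\liminf_M\KL(P\,\|\,Q)/M>0$ when the two laws of $(a\cdot Z,B)$ differ.

Consider the variables $\int\varphi\,(a\cdot Z)\,dt+\int f\,dB$, where $\varphi$ and $f$ are compactly supported step functions and $\int\varphi=\int t\varphi=0$. Under both laws, they approximate in $L^2$ every linear combination of values of $a\cdot Z$ and $B$. Indeed, increments of $Z$ are limits of differences of local averages. The first moment of $\varphi$ can then be removed by subtracting a multiple of $(1_{[R,R+1]}-1_{[0,1]})/R$, at a cost $O(R^{H-1})$. So the characteristic function of one such variable differs under the two laws. After rescaling $\varphi$ and $f$, there is a phase $\alpha$ such that the variables
\[
T_l=\int\varphi(t-l)\,dY_t+\int f(t-l)\,dB_t
\]
satisfy $\E_P\cos(T_l+\alpha)-\E_Q\cos(T_l+\alpha)=c>0$. They are defined for $M-O(1)$ integers $l$.

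Under $Q$, the sequence $(T_l)$ is stationary and Gaussian. Its covariances are $O(|l|^{2H-4})$, and hence summable. By Gaussian concentration, $F=\sum_l\cos(T_l+\alpha)$ satisfies $\log\E_Qe^{u(F-\E_QF)}\le CMu^2$ for all real $u$. The entropy inequality gives $\KL(P\,\|\,Q)\ge uc(M-O(1))-CMu^2$. A small $u>0$ completes the proof.
\end{proof}

\subsection{Positivity of the Bound and Examples}

If $a\cdot Z$ is a function of $B$, then $\kappa(a)=0$. When the volatility is driven by L\'evy noise, this is the only degenerate case. The proof is in Appendix \ref{app:B}.

\begin{proposition}\label{prop:positive}
If $L$ is a L\'evy process and $a\cdot Z_1$ is not a function of $B$, then $\kappa(a)>0$.
\end{proposition}

\begin{example}[\textbf{Gaussian tangent process with leverage}]
Suppose that $a\cdot Z$ is the sum of a function of $B$ and an independent fBM with variance $(1-\rho^2)\Lambda$ at time one. Then $\kappa(a)=(1-\rho^2)^\nu\kappa_H\Lambda^\nu$. In the Heston model with volatility of volatility $c$, correlation $\rho$ and positive variance,
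\[
\sqrt n\int_0^1(\hat V_t-V_t)^2dt\longrightarrow c\,\sqrt{\frac{1-\rho^2}2}\int_0^1V_t^{3/2}\,dt\quad\text{in probability}.
\]
The factor $\sqrt{1-\rho^2}$ is familiar from ARCH filtering \cite{NF,Ne}.
\end{example}

\begin{example}[\textbf{Hermite volatility}]
Let $Z$ be a Hermite process of order at least two, such as the Rosenblatt process, with unit variance and independent of $B$. Formula \eqref{eq:FL} is the same as for fBM. However, $0<\kappa(1)<\kappa_H$. So the limiting error of $\hat V$ is a fixed proportion, less than one, of the best value offered by that formula.
\end{example}

\begin{example}[\textbf{Stable-driven volatility}]
In case (c) of Proposition \ref{prop:examples},
\[
n^{\frac2{2+\alpha}}\int_0^1(\hat V_t-V_t)^2dt\longrightarrow\kappa(1)\int_0^1(2V_t^2)^{\frac2{2+\alpha}}|g_t|^{\frac{2\alpha}{2+\alpha}}\,dt\quad\text{in probability},
\]
with $0<\kappa(1)<\infty$, and no estimator does better. This rate is faster than the rate $n^{-1/2}$ of the Brownian case. We do not know $\kappa(1)$ in closed form.
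\end{example}

\appendix

\section{Proofs}\label{app:A}

\subsubsection*{Proof of Lemma \ref{lem:code}}
Since $\eta\le1$, we have $|x-\eta[x/\eta]|^2\le\min(\eta^2,|x|^p,|x|)$. For $|j|>A$ this gives
\[
\E\|\D_j\|^2\le T2^j\min\big(4\eta_0^2,\ C_0^p2^{-jp(H+1/2)}\big),
\]
which proves the last assertion. By dominated convergence, we can fix $\eta_0$ so that the square roots of these bounds sum, over all $j\in\mathbb Z$, to at most $\frac14\sqrt{\varepsilon T}$. The levels $|j|\le A$ add at most $\sqrt{(2A+1)\varepsilon_1T}$.

Let $\alpha_j=\frac12\,4^{-(j+A)_+}$. Under $\pi$, let the coordinates be independent. A coordinate of level $j$ equals $0$ with probability $1-\alpha_j$, and equals $u\neq0$ with probability $\alpha_j/(2|u|(|u|+1))$. As $\sum_j2^j\alpha_j\le C2^{-A}$, the array is almost surely finitely supported, and
\[
\log\frac1{\pi(w)}\le C2^{-A}T+C\sum_{j,k}\big(1+(j+A)_+\big)\log(1+|w_{jk}|).
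\]
For $j<-A$, Jensen's inequality gives $\E\log(1+|w_{jk}|)\le\log(1+C_02^{|j|(H+1/2)}/\eta_0)$. For $j>A$, we use $\log(1+|w_{jk}|)\le|x_{jk}/\eta_0|^p$. The first term and the levels $|j|>A$ therefore contribute at most $\varepsilon T/4$ in mean, if $A$ is large. The levels $|j|\le A$ contribute at most $C(1+2A)\varepsilon_1T/\eta_0$. It remains to take $\varepsilon_1$ small. \qed

\subsubsection*{Proof of Lemma \ref{lem:info}}
We use three elementary properties of $\I$.
\begin{enumerate}[(i)]
\item $\I$ does not increase under orthogonal projections. It is subadditive over components in fixed orthogonal subspaces, because their noises are independent.
\item For $0<u<1$, $\I(\theta+\theta')\le\I(\theta/\sqrt{1-u})+\I(\theta'/\sqrt u)$. Indeed, take independent noisy observations of $\theta/\sqrt{1-u}$ and $\theta'/\sqrt u$. Their combination with weights $\sqrt{1-u}$ and $\sqrt u$ is an observation of $\theta+\theta'$ in standard noise.
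\item For discrete $w$, $\I(\theta)\le\mathrm{Ent}(w)+\frac12\E\|\theta-f(w)\|^2$. To see this, condition on $w$ and compare with the observation of $f(w)$. In particular, rounding gives $\I(x)\le C\log(2+\E|x|)$ for real $x$.
\end{enumerate}

Let $M$ be a power of two, and expand $a\cdot Z$ on $[0,M]$ by \eqref{eq:causal}. By Lemma \ref{lem:code}, the sum of the levels $j>A$ converges in $L^2[0,M]$ almost surely and is $\varepsilon$-small. Also $Z^{(j)}\to Z$ in $L^1(dt\otimes\PP)$. Hence $a\cdot Z$ is in $L^2[0,M]$ and equals its expansion. Properties (ii) and (iii) give $I_1(a)\le C$ for bounded $a$.

(a) For integers $M,M'$, split $a\cdot Z|_{[0,M+M']}$ into three orthogonal parts: its restriction to $[0,M]$, its mean on $[M,M+M']$, and its centered part on that interval. By (i), (iii) and stationarity,
\[
I_{M+M'}(a)\le I_M(a)+I_{M'}(a)+C\log(2+M+M').
\]
Iterating with $M=M'$ and using monotonicity in $M$ gives $I_M(a)\le CM$ for $M\ge1$. The theorem of de Bruijn and Erd\H{o}s \cite{dBE} states that $b_M/M$ converges if $0\le b_{M+M'}\le b_M+b_{M'}+f(M+M')$, with $f$ nondecreasing and $\sum f(M)/M^2<\infty$. So $\iota(a)$ exists along the integers, and by monotonicity along the reals.

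The map $f\mapsto c^{1/2}f(c\,\cdot)$ is an isometry from $L^2[0,cM]$ to $L^2[0,M]$. Taking $c=s^\nu$ and using self-similarity, we get $I_M(\sqrt s\,a)=I_{s^\nu M}(a)$. This proves the scaling of $\iota$, and shows that $\iota(a)\le C|a|^{2\nu}$. By (ii), $\iota(a+a')\le(1-u)^{-\nu}\iota(a)+u^{-\nu}\iota(a')$, which gives continuity.

(b) If $\theta-\theta'$ is $\varepsilon$-small, then (ii) with $u=\sqrt\varepsilon$ and (iii) give
\[
\I(\sqrt s\,\theta)\le\I\Big(\sqrt{\frac s{1-\sqrt\varepsilon}}\;\theta'\Big)+(1+s)\sqrt\varepsilon\,M .
\]
Use this once with $\theta'=a\cdot Z$, and once with the roles exchanged and $s(1-\sqrt\varepsilon)$ in place of $s$. Then apply (a).

(c) In the Haar basis of $[0,M]$, the function $a\cdot Z-\Pi(a\cdot Z)$ consists of the constant, which we place at level $-\log_2M$, and of the wavelets with supports of length $2^{-j}$, $j\ge r$. By Minkowski's inequality, their coefficients satisfy the moment bound in \eqref{eq:array}. So this function is $\varepsilon$-small as soon as $\log_2M>A$ and $r>A$. By (b), $M^{-1}\I(\sqrt s\,\Pi(a\cdot Z))\to s^\nu\iota(a)$ as $M,r\to\infty$.

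For a random vector $\theta$ with finite second moment, the derivative of $s\mapsto I(\theta;\sqrt s\,\theta+\text{noise})$ is half the minimal mean squared error \cite{GSV}. We apply this conditionally on $B$ and on the observation at a level $s'\in(0,s)$. Given these, the finite-dimensional vector $\Pi(a\cdot Z)$ has all moments. The minimal error is nonincreasing in $s$, so
\[
\frac{s-s'}2\,\mathrm{mmse}_{M,r}(a,s)\le\I\big(\sqrt s\,\Pi(a\cdot Z)\big)-\I\big(\sqrt{s'}\,\Pi(a\cdot Z)\big).
\]
Taking $s'=s/2$ gives boundedness. For the upper limit, divide by $M$, let $M,r\to\infty$, and then let $s'\uparrow s$. \qed

\subsubsection*{Proof of Lemma \ref{lem:lik}}
Write $d_H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$. Fix $i$, and for integers $u\ge0$ put $t^u=(i-2^{-u})/n$. Let $p_{i,u}$ be the conditional density, given $\F_{(i-1)/n}$, of
\[
z_{i,u}=\sqrt n\,\big(X_{t^u}-X_{t^0}+\sigma_{t^u}(B_{i/n}-B_{t^u})\big).
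\]
It is a mixture of Gaussian densities and is bounded by $C2^{u/2}$. Given $\F_{t^{u+1}}$, the variables $z_{i,u}$ and $z_{i,u+1}$ are Gaussian, with variances $2^{-u-1}V_{t^u}$ and $2^{-u-1}V_{t^{u+1}}$. Their means differ by
\[
\sqrt n\int_{t^u}^{t^{u+1}}\big(\mu_t\,dt+(\sigma_t-\sigma_{t^u})\,dB_t\big).
\]
By convexity of $d_H^2$, it follows that $\E\,d_H^2(p_{i,u},p_{i,u+1})\le C(2^un)^{-p_*}$. The square roots of these bounds are summable in $u$, and $z_{i,u}\to z_i$. Hence $z_i$ has a conditional density $p_i$ given $\F_{(i-1)/n}$. Since $p_{i,0}=\gs(\cdot\,;V_{(i-1)/n})$, we obtain, with $\gs_i=\gs(\cdot\,;V_{(i)})$,
\begin{equation}\label{eq:hell}
\E\,d_H^2(p_i,p_{i,u})\le C(2^un)^{-p_*},\qquad \E\,d_H^2(p_i,\gs_i)\le Cn^{-p_*}.
\end{equation}

Let $\Lambda_i=p_i(z_i)/\gs_i(z_i)$. For any two densities, $\int_{\{f>4f'\}}f\le4d_H^2(f,f')$. Apply this to $p_i$ and $p_{i,u}$, with $2^u$ of order $n^{2/p_*}$. With probability tending to one, $p_i(z_i)\le n^C$ for all $i$. Also $\max_i|z_i|\le C\sqrt{\log n}$ with probability tending to one, and hence $\max_i\log\Lambda_i\le C\log n$. The same inequality for $p_i$ and $\gs_i$ shows that only $O_P(n^{1-p_*})$ of the $\Lambda_i$ exceed $4$.

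For $x\ge0$ we have $x\min(x,4)\le2x-1+9(\sqrt x-1)^2$. Therefore
\[
\E\big[\min(\Lambda_i,4)\mid\F_{(i-1)/n}\big]\le1+9d_H^2(p_i,\gs_i),
\]
and $\prod_i\min(\Lambda_i,4)\exp(-9d_H^2(p_i,\gs_i))$ has mean at most one. Combining these facts with \eqref{eq:hell},
\[
\sum_i\log\Lambda_i\le O_P(n^{1-p_*}\log n)=o_P(N).
\]
Finally, integrating out the returns from the last to the first gives $\E[f_n(z)/\prod_ip_i(z_i)]\le\E\int f_n\le1$. Markov's inequality completes the proof. \qed

\subsubsection*{Proof of Lemma \ref{lem:lln}}
It suffices to treat products $F_0(t,v,g)F_1(\Gamma)F_2(\zeta)$ of nonnegative bounded Lipschitz functions. The map $t\mapsto F_0(t,V_t,g_t)$ is bounded and continuous almost everywhere. So it is enough to show, for each $t\in[0,1]$, that
\begin{equation}\label{eq:partial}
\frac MN\sum_{t_b<t}F_1(\Gamma(S^{(b)}))F_2(\zeta_b)\longrightarrow t\;\E F_1(\Gamma(S))\int F_2\,dN(0,\mathrm{Id}_D)\quad\text{in probability}.
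\end{equation}
By approximation in $L^1$, we may replace $F_1(\Gamma(S))$ by a bounded function of $L$ and of the values of $B$ on a grid $2^{-u}\mathbb Z$. Let $\mathcal G$ be the $\sigma$-field generated by $L$ and by the rescaled Brownian motion on this grid.

Up to centering and scaling, $\zeta_c$ is the squared norm of a standard Gaussian vector formed from the increments of $B$ in cell $c$. The same is true of $\zeta_c^{\rm tr}$. Only a bounded number of grid increments are correlated with this vector. Projecting out these directions changes $\zeta_c$ by $O(\bar n^{-1/2})$ in mean. The modified variables are independent of each other and of $\mathcal G$, and they are asymptotically standard normal, uniformly in $c$. By Chebyshev's inequality given $\mathcal G$, we may therefore replace $F_2(\zeta_b)$ in \eqref{eq:partial} by its Gaussian mean. Since $S^N$ has the law of $S$, the ergodic theorem for the shift by $M$ gives \eqref{eq:partial}. \qed

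\section{Other Technical Proofs}\label{app:B}

\subsubsection*{Proof of Proposition \ref{prop:examples}}
In cases (b) and (c), $S$ is self-similar and its increments are a factor of those of a L\'evy process. So Assumption \ref{ass:tangent} holds, with $p=2$ in (b) and $1<p<\alpha$ in (c).

To localize, truncate $\mu$ and $\mathsf g$. Stop $Y^0$ when its H\"older seminorm, of an order slightly above $H$, becomes large. Modify $f$ so that it is constant outside a large compact set. Assumption \ref{ass:bounded} then holds, and the increments of $Y^0$ over a time $\Delta$ are uniformly $o(\Delta^H)$. By Taylor's formula and H\"older's inequality, it suffices to verify Assumption \ref{ass:scaling} for $Y^1$, with coefficient $\mathsf g$. In case (a) there is nothing to prove.

In case (b), let $k(s)=(t+\Delta-s)_+^{H-1/2}-(t-s)_+^{H-1/2}$. Then $\int k^2=C\Delta^{2H}$, which gives the moment bound. For $R\ge1$, the part of this integral over $s<t-R\Delta$ is at most $CR^{2H-2}\Delta^{2H}$. Let $\omega_t$ be the oscillation of $\mathsf g$ on $[t-R\Delta,t+\Delta]$. Freezing $\mathsf g$ at $t-R\Delta$ and using the It\^o isometry, we find, for $t\ge R\Delta$,
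\[
\E\big|Y^1_{t+\Delta}-Y^1_t-\mathsf g_t\cdot(Z_{t+\Delta}-Z_t)\big|\le C\Delta^H\big(R^{H-1}+(\E\omega_t^2)^{1/2}\big).
\]
As $\mathsf g$ is bounded and c\`adl\`ag, the average of $\E\omega_t^2$ over the grid tends to zero. Now let $R\to\infty$.

In case (c), split $L$ into its compensated jumps of size below and above $\Delta^{1/\alpha}$. Use the isometry for the first part and the Burkholder--Davis--Gundy inequality in $L^p$ for the second. For bounded predictable $U$, this gives
\[
\Big(\E\Big|\int_t^{t+\Delta}U_s\,dL_s\Big|^p\Big)^{1/p}\le C\Delta^{1/\alpha}\Big(\E\sup_{t<s\le t+\Delta}U_s^2\Big)^{1/2}.
\]
Take $U_s=\mathsf g_{s-}$ for the moment bound, and $U_s=\mathsf g_{s-}-\mathsf g_t$ for \eqref{eq:tangent}. \qed

\subsubsection*{Proof of Proposition \ref{prop:positive}}
Let $\vartheta_l$ be the coefficient of $a\cdot Z$ on the Haar wavelet of $[l,l+1]$, and let $y_l$ be its observation in standard noise. If $\vartheta_0$ were a function of $B$, then by stationarity and self-similarity so would be all Haar coefficients. Since $Z_0=0$ and $Z$ is continuous in $L^1$, so would be $a\cdot Z_1$. Thus $\vartheta_0$ is not a function of $B$. Both $\tanh\vartheta_0$ and $\E[\tanh y_0\mid\vartheta_0]$ are strictly increasing in $\vartheta_0$, so
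\[
c=\E\,\mathrm{Cov}(\tanh\vartheta_0,\tanh y_0\mid B)>0 .
\]
Approximate $\tanh\vartheta_0$ within $c/4$ in $L^1$ by a function, bounded by one, of $B$ and of the increments of $L$ on $[-u,u]$, for some integer $u$. Its mean conditional covariance with $\tanh y_0$ is at least $c/2$. By Pinsker's inequality, the conditional information between these increments and $y_0$, given $B$, is at least $c^2/8$.

The same holds after a shift by any $l\in2u\mathbb Z\cap[0,M-1]$. The corresponding pieces of $L$ are independent given $B$, and information is superadditive over independent inputs. By data processing, $I_M(a)\ge\lfloor(M-1)/(2u)\rfloor\,c^2/8$. Hence $\iota(a)>0$. \qed

\end{document}
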